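\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Int}{Int}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pto}{\stackrel{P}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title[A short proof of the limit theorems in SEM for diffusion processes]{A short proof of the limit theorems in structural equation modeling for diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
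We revisit the limit theorems of Kusano and Uchida for structural equation modeling (SEM) of diffusion processes observed at high frequency. The asymptotic normality of the realized covariance and of the quasi-likelihood estimator, the chi-squared limit of the goodness-of-fit statistic and the consistency of the test are deduced from three elementary lemmas and the central limit theorem for i.i.d.\ vectors. One argument covers the ergodic and non-ergodic cases. The latent processes need only have Lipschitz drifts and bounded second moments.
\end{abstract}

\maketitle

\section{Introduction}

We study the asymptotic theory of a structural equation model whose latent factors are diffusion processes. The observable processes $X_{1,t}\in\mathbb R^{p_1}$ and $X_{2,t}\in\mathbb R^{p_2}$ are linked to common factors $\xi_t\in\mathbb R^{k_1}$ and $\eta_t\in\mathbb R^{k_2}$ by
\begin{align}\label{model}
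X_{1,t}=\Lambda_{x_1}\xi_t+\delta_t,\qquad
X_{2,t}=\Lambda_{x_2}\eta_t+\varepsilon_t,\qquad
\eta_t=B_0\eta_t+\Gamma\xi_t+\zeta_t,
\end{align}
where $\Lambda_{x_1}$, $\Lambda_{x_2}$, $B_0$ and $\Gamma$ are constant matrices and $\delta_t$, $\varepsilon_t$ and $\zeta_t$ are unique factors. The stacked process $Y_t=(\xi_t^\top,\delta_t^\top,\varepsilon_t^\top,\zeta_t^\top)^\top$ starts from a fixed point and solves
\begin{align}\label{sde}
\dd Y_t=B(Y_t)\,\dd t+S\,\dd W_t.
\end{align}
Here $W$ is a standard Wiener process, $B$ applies drift functions $B_1,\dots,B_4$ to the four blocks of $Y_t$, and $S=\diag(S_1,\dots,S_4)$ is constant. Put $p=p_1+p_2$ and $X_t=(X_{1,t}^\top,X_{2,t}^\top)^\top$. The data are $X_{t_0},\dots,X_{t_n}$, where $t_i=ih_n$ and $T=nh_n$.

For independent observations, inference for such covariance structures is classical; see J\"oreskog \cite{Joreskog}, Browne \cite{Browne} and Shapiro \cite{ShapiroGLS}. For the estimation of discretely observed diffusions, see, e.g., Genon-Catalot and Jacod \cite{GJ} and Kessler \cite{Kessler}. Kusano and Uchida \cite{KU22} introduced the model \eqref{model}--\eqref{sde} and proved eight main theorems, four for ergodic factors with $T\to\infty$ and four for fixed $T$. They later treated sparse estimation \cite{KU23}, model selection \cite{KU24} and jumps \cite{KU25}.

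The proof in \cite{KU22} passes through twenty-one lemmas. Conditional moments of the increments are expanded block by block up to order four, and a martingale central limit theorem is applied. The contrast is then put in Shapiro's integral form, it and its Hessian are shown to converge uniformly, and the score and the test statistic are expanded separately. The consistency of the test is derived from the convergence of the estimator to a pseudo-true value. For fixed $T$, the limit theorem for the realized covariance is quoted from the literature.

In this paper, all eight theorems are proved without these steps. Lemma \ref{drift} replaces the realized covariance by the sample covariance of i.i.d.\ normal vectors, using second moments only. We then work with the Fisher inner product on symmetric matrices. In this inner product the limit of the realized covariance is a standard normal vector, and the contrast is equivalent to the squared distance as soon as either is small (Lemma \ref{distance}). This equivalence yields the consistency of the estimator, its rate and the consistency of the test. One application of the Pythagorean theorem then gives the limits of the estimator and of the test statistic together (Lemma \ref{projection}). The only limit theorems quoted are the i.i.d.\ law of large numbers and central limit theorem, Slutsky's theorem and the continuous mapping theorem. Several assumptions of \cite{KU22}, ergodicity among them, turn out to be unnecessary.

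The individual devices are not new. Comparing increments with their Brownian parts after freezing the coefficients is standard in high-frequency statistics; see Jacod and Protter \cite{JP}. The local equivalence of the Gaussian likelihood and generalized least squares goes back to Browne \cite{Browne}; see also Shapiro \cite{ShapiroGLS}. The description of a likelihood ratio by projections is due to Chernoff \cite{Chernoff}, and Birch \cite{Birch} treated multinomial models with only one derivative at the true value. The comparison with the minimizer of the linearized problem in Lemma \ref{projection} follows Pakes and Pollard \cite{PP}. Our contribution is to reduce the theorems of \cite{KU22} to forms of these devices that can each be proved in a few lines. No result of the works just cited is used in the proofs.

Section 2 fixes the notation and compares our assumptions with those of \cite{KU22}. The theorems are stated in Section 3 and illustrated in Section 4. Section 5 contains the complete proofs.

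\section{Notation and assumptions}

We write $|v|$ for the Euclidean norm, $\|A\|$ for the Frobenius norm and $\mathbb I_k$ for the identity matrix. Inequalities between symmetric matrices refer to the positive semidefinite order. Let $\mathcal M$ be the space of symmetric $p\times p$ matrices, whose dimension is $\bar p=p(p+1)/2$. The duplication matrix $\mathbb D_p$ and $\mathbb D_p^+=(\mathbb D_p^\top\mathbb D_p)^{-1}\mathbb D_p^\top$ satisfy $\vect A=\mathbb D_p\vech A$ and $\vech A=\mathbb D_p^+\vect A$ for $A\in\mathcal M$. The upper $\alpha$ point of the distribution $\chi^2_r$ is $\chi^2_r(\alpha)$, and $\chi^2_0$ is the point mass at zero. The letter $C$ stands for constants that do not depend on $n$, $i$ or time.

Put $\Psi=\mathbb I_{k_2}-B_0$, and let $\Sigma_{\xi\xi}$, $\Sigma_{\delta\delta}$, $\Sigma_{\varepsilon\varepsilon}$ and $\Sigma_{\zeta\zeta}$ be the matrices $S_jS_j^\top$ for $j=1,\dots,4$. If $\Psi$ is invertible, \eqref{model} reads
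\begin{align*}
X_t=LY_t,\qquad
L=\begin{pmatrix}
\Lambda_{x_1}&\mathbb I_{p_1}&0&0\\
\Lambda_{x_2}\Psi^{-1}\Gamma&0&\mathbb I_{p_2}&\Lambda_{x_2}\Psi^{-1}
\end{pmatrix},
\end{align*}
and the covariance structure of the model is
\begin{align}\label{structure}
LSS^\top L^\top=L\diag(\Sigma_{\xi\xi},\Sigma_{\delta\delta},\Sigma_{\varepsilon\varepsilon},\Sigma_{\zeta\zeta})L^\top
\ \geq\ \diag(\Sigma_{\delta\delta},\Sigma_{\varepsilon\varepsilon}).
\end{align}
Let $\Sigma_0$ be this matrix for the process that generates the data.

The fitted model also has the form \eqref{model}--\eqref{sde}, possibly with other latent dimensions. The free entries of its loading and covariance matrices form a parameter $\theta$ in a compact set $\Theta\subset\mathbb R^q$, and its covariance structure is denoted by $\Sigma(\theta)$. We use the following assumptions.
\begin{itemize}
\item[\textbf{[A]}] $B$ is Lipschitz continuous, and $\sup_n\sup_{t\leq nh_n}\E|Y_t|^2<\infty$.
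\item[\textbf{[B]}] In the true model and at every $\theta\in\Theta$, $\Psi$ is invertible, $\Sigma_{\delta\delta}>0$ and $\Sigma_{\varepsilon\varepsilon}>0$.
\end{itemize}
Under \textbf{[B]}, \eqref{structure} gives $\Sigma_0>0$ and $\Sigma(\theta)>0$. Moreover, $\Sigma(\theta)$ is a rational function without poles on $\Theta$, so it is smooth near $\Theta$. When $\Sigma_0=\Sigma(\theta_0)$ for some $\theta_0\in\Theta$, we let $\Delta$ be the $\bar p\times q$ Jacobian matrix of $\vech\Sigma(\theta)$ at $\theta_0$ and consider two more conditions.
\begin{itemize}
\item[\textbf{[C]}] $\theta_0$ is the only point of $\Theta$ with $\Sigma(\theta)=\Sigma_0$.
\item[\textbf{[D]}] $\rank\Delta=q$.
\end{itemize}

\begin{remark}\label{compare}
In the labels of \cite{KU22}, our \textbf{[A]} follows from parts (a) and (b) of [A1], [B1], [C1] and [D1]. Our \textbf{[B]} consists of [B2], [C2] and [E], our \textbf{[C]} follows from [G], and our \textbf{[D]} is [H]. We do not assume ergodicity, differentiability of the drifts, moments of order above two, the rank condition [F] on $\Lambda_{x_1}$, or convexity of $\Theta$. Nor do we assume condition [I], the injectivity of the limiting contrast, or its weaker form in \cite{KU25}, the uniqueness of the pseudo-true value.
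\end{remark}

\section{Main theorems}

\subsection{General sampling scheme}
All limits in this section are taken as $n\to\infty$. Define the realized covariance and a $\bar p\times\bar p$ matrix $\mathbb W$ by
\begin{align*}
Q_{XX}=\frac1T\sum_{i=1}^n(X_{t_i}-X_{t_{i-1}})(X_{t_i}-X_{t_{i-1}})^\top,\qquad
\mathbb W=2\mathbb D_p^+(\Sigma_0\otimes\Sigma_0)\mathbb D_p^{+\top}.
\end{align*}

\begin{theorem}\label{thmQ}
Assume \textbf{[A]} and \textbf{[B]}. If $h_n\to0$, then $Q_{XX}\pto\Sigma_0$. If $nh_n^2\to0$, then
\begin{align*}
\sqrt n(\vech Q_{XX}-\vech\Sigma_0)\dto N_{\bar p}(0,\mathbb W).
\end{align*}
\end{theorem}

We turn to estimation. For $Q>0$ and $\Sigma>0$, put
\begin{align*}
F(Q,\Sigma)=\log\det\Sigma-\log\det Q+\tr(\Sigma^{-1}Q)-p.
\end{align*}
The contrast is $\mathbb F_n(\theta)=F(Q_{XX},\Sigma(\theta))$ if $Q_{XX}>0$, and $\mathbb F_n(\theta)=|\vech(Q_{XX}-\Sigma(\theta))|^2$ otherwise. Let $\hat\theta_n$ be any measurable minimizer of $\mathbb F_n$ over $\Theta$. When $Q_{XX}>0$, it maximizes the Gaussian quasi-likelihood of the increments.

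\begin{theorem}\label{thmtheta}
Let $\Sigma_0=\Sigma(\theta_0)$ and assume \textbf{[A]}--\textbf{[D]}. If $h_n\to0$, then $\hat\theta_n\pto\theta_0$. If $nh_n^2\to0$ and $\theta_0\in\Int\Theta$, then
\begin{align*}
\sqrt n(\hat\theta_n-\theta_0)\dto N_q\bigl(0,(\Delta^\top\mathbb W^{-1}\Delta)^{-1}\bigr).
\end{align*}
\end{theorem}

The goodness-of-fit problem and its quasi-likelihood ratio statistic are
\begin{align*}
H_0:\Sigma_0\in\Sigma(\Theta),\qquad H_1:\Sigma_0\notin\Sigma(\Theta),\qquad
\mathbb T_n=n\mathbb F_n(\hat\theta_n).
\end{align*}

\begin{theorem}\label{thmnull}
Let $H_0$ hold with $\theta_0\in\Int\Theta$, and assume \textbf{[A]}--\textbf{[D]}. If $nh_n^2\to0$, then
\begin{align*}
\mathbb T_n\dto\chi^2_{\bar p-q}.
\end{align*}
\end{theorem}

\begin{theorem}\label{thmalt}
Let $H_1$ hold, and assume \textbf{[A]} and \textbf{[B]}. If $h_n\to0$, then $\PP(\mathbb T_n\geq cn)\to1$ for some $c>0$. In particular, for $\alpha\in(0,1)$,
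\begin{align*}
\PP\bigl(\mathbb T_n>\chi^2_{\bar p-q}(\alpha)\bigr)\longrightarrow1.
\end{align*}
\end{theorem}

\subsection{Ergodic and non-ergodic cases}
Take the fitted model to be the model $m$ of \cite{KU22} for estimation, and the model $m^*$ for testing. By Remark \ref{compare}, Theorems 1--4 of \cite{KU22} are the special cases of the theorems above in which the factors are ergodic and $nh_n\to\infty$. If $T$ is fixed, then $nh_n^2=T^2/n\to0$, so the same four theorems give Theorems 5--8 of \cite{KU22}.

\begin{remark}
We read the statements of \cite{KU22} as their authors restate them in \cite[Section 3]{KU23}. That version corrects misprints in $\mathbb W$, in $\Delta$ and in the integral form of $F$. It also states the condition $\theta_0\in\Int\Theta$, which \cite{KU22} uses tacitly when setting the score equal to zero. No valid case is lost by this condition. Remark \ref{boundary} shows that, for convex $\Theta$, the limit laws in Theorems \ref{thmtheta} and \ref{thmnull} fail at every boundary point.
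\end{remark}

\section{Example}

We give a model that satisfies our assumptions but not those of \cite{KU22}. Let $p_1=p_2=2$, $k_1=k_2=1$, $B_0=0$ and
\begin{align*}
\Lambda_{x_1}=(1,\ell_1)^\top,\quad\Lambda_{x_2}=(1,\ell_2)^\top,\quad\Gamma=\gamma,\quad\Sigma_{\xi\xi}=\phi,\quad\Sigma_{\zeta\zeta}=\psi,
\end{align*}
with $\Sigma_{\delta\delta}$ and $\Sigma_{\varepsilon\varepsilon}$ diagonal. Let $\Theta\subset\mathbb R^9$ be the non-convex set on which $|\ell_1|$, $|\ell_2|$, $|\gamma|$ and the six variances lie in $[0.1,10]$. The entries $s_{jk}$ of $\Sigma(\theta)$ satisfy
\begin{align*}
\ell_1=\frac{s_{23}}{s_{13}},\quad\ell_2=\frac{s_{14}}{s_{13}},\quad\phi=\frac{s_{12}}{\ell_1},\quad\gamma=\frac{s_{13}}{\phi},\quad\psi=\frac{s_{34}}{\ell_2}-\gamma^2\phi,
\end{align*}
and the diagonal entries then determine the other four variances. Thus $\theta\mapsto\Sigma(\theta)$ has a smooth left inverse, which gives \textbf{[C]} and \textbf{[D]}. Condition \textbf{[B]} is immediate.

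Let each coordinate of $Y$ have the drift $y\mapsto|y|-2y$, which is Lipschitz but not differentiable. Since $y(|y|-2y)\leq-y^2$, It\^o's formula gives $\frac{\dd}{\dd t}\E|Y_t|^2\leq-2\E|Y_t|^2+\|S\|^2$, so \textbf{[A]} holds. Hence, for $\theta_0\in\Int\Theta$ and $nh_n^2\to0$, the estimator is asymptotically normal and $\mathbb T_n\dto\chi^2_1$.

\section{Proofs}

We equip $\mathcal M$ with the Fisher inner product of the normal model at $\Sigma_0$,
\begin{align*}
\langle A,A'\rangle_0=\tfrac12\tr(\Sigma_0^{-1}A\Sigma_0^{-1}A'),\qquad\|A\|_0^2=\langle A,A\rangle_0.
\end{align*}
Orthogonality in $\mathcal M$ and adjoints, marked by $*$, refer to this inner product. Write $h=h_n$ and
\begin{align*}
Z_i=h^{-1/2}LS(W_{t_i}-W_{t_{i-1}}),\qquad G_n=\sqrt n(Q_{XX}-\Sigma_0).
\end{align*}
For every $n$, the vectors $Z_1,\dots,Z_n$ are independent with law $N_p(0,\Sigma_0)$.

\begin{lemma}\label{drift}
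Under \textbf{[A]} and \textbf{[B]}, for $h\leq1$,
\begin{align*}
\E\Bigl\|Q_{XX}-\frac1n\sum_{i=1}^nZ_iZ_i^\top\Bigr\|\leq C\bigl(h+\sqrt{h/n}\bigr).
\end{align*}
\end{lemma}

\begin{proof}
By \textbf{[A]}, $\E|B(Y_t)|^2\leq C$, so \eqref{sde} gives $\E|Y_t-Y_s|^2\leq Ch$ for $|t-s|\leq h$. As $B$ is Lipschitz, the drift $b_t=LB(Y_t)$ of $X$ satisfies $\E|b_t|^2\leq C$ and $\E|b_t-b_s|^2\leq Ch$ for such $s$ and $t$. Write
\begin{align*}
h^{-1/2}(X_{t_i}-X_{t_{i-1}})=Z_i+a_i,\qquad
a_i=h^{-1/2}\int_{t_{i-1}}^{t_i}b_t\,\dd t=\sqrt h\,b_{t_{i-1}}+r_i.
\end{align*}
The Cauchy--Schwarz inequality gives $\E|a_i|^2\leq Ch$ and $\E|r_i|^2\leq Ch^2$. The matrix to be estimated equals
\begin{align*}
\frac1n\sum_{i=1}^n\bigl(a_ia_i^\top+r_iZ_i^\top+Z_ir_i^\top\bigr)+\frac{\sqrt h}{n}(M+M^\top),\qquad
M=\sum_{i=1}^nb_{t_{i-1}}Z_i^\top.
\end{align*}
Each term of the first sum has expected norm at most $Ch$, again by Cauchy--Schwarz. Since $Z_i$ is centered and independent of the past up to $t_{i-1}$, the terms of $M$ are orthogonal in $L^2$. Hence $\E\|M\|^2=\sum_i\E|b_{t_{i-1}}|^2\,\E|Z_i|^2\leq Cn$, and the bound follows.
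\end{proof}

\begin{proof}[Proof of Theorem \ref{thmQ}]
Let $A\in\mathcal M$, and let $\mu_1,\dots,\mu_p$ be the eigenvalues of $\Sigma_0^{-1/2}A\Sigma_0^{-1/2}$. Then $\langle A,Z_iZ_i^\top\rangle_0$ has the law of $\frac12\sum_j\mu_jg_j^2$ with independent standard normal $g_j$. Its variance is $\frac12\sum_j\mu_j^2=\|A\|_0^2$. So the $Z_iZ_i^\top$ are i.i.d.\ in $\mathcal M$ with mean $\Sigma_0$ and identity covariance, and their law does not depend on $n$.

If $h\to0$, Lemma \ref{drift} and the law of large numbers give $Q_{XX}\pto\Sigma_0$. If $nh^2\to0$, the bound in Lemma \ref{drift} is $o(n^{-1/2})$, and the central limit theorem gives
\begin{align}\label{clt}
G_n\dto G,\qquad G\text{ a standard normal vector in }(\mathcal M,\langle\cdot,\cdot\rangle_0).
\end{align}
It remains to compute the covariance of $\vech G$. For $v\in\mathbb R^{\bar p}$, the vector $\mathbb D_p^{+\top}v$ lies in the range of $\mathbb D_p$, so it equals $\vect A$ for some $A\in\mathcal M$. Then $v^\top\vech G=\tr(AG)=\langle2\Sigma_0A\Sigma_0,G\rangle_0$ has variance
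\[
2\tr(A\Sigma_0A\Sigma_0)=2(\vect A)^\top(\Sigma_0\otimes\Sigma_0)\vect A=v^\top\mathbb Wv.\qedhere
\]
\end{proof}

The next two lemmas are deterministic.

\begin{lemma}\label{distance}
Let $(Q,\Sigma)$ run through a sequence of pairs of positive definite matrices with $Q\to\Sigma_0$. If one of $F(Q,\Sigma)$ and $\|Q-\Sigma\|_0$ tends to zero, then so does the other, and
\begin{align*}
F(Q,\Sigma)=(1+o(1))\|Q-\Sigma\|_0^2.
\end{align*}
Moreover, $F$ is non-negative.
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_p>0$ be the eigenvalues of $Q^{-1}\Sigma$, and put $f(\lambda)=\log\lambda+\lambda^{-1}-1$. Then
\begin{align*}
F(Q,\Sigma)=\sum_jf(\lambda_j),\qquad
\frac12\sum_j(\lambda_j-1)^2=\frac12\tr\bigl[\{Q^{-1}(\Sigma-Q)\}^2\bigr]=(1+o(1))\|Q-\Sigma\|_0^2.
\end{align*}
The last equality holds because $\frac12\tr[(Q^{-1}A)^2]\to1$ uniformly on the sphere $\|A\|_0=1$. Since $f(1)=0$ and $f'(\lambda)=(\lambda-1)/\lambda^2$, the function $f$ is non-negative and is bounded away from zero outside any neighborhood of $1$. Each of the two hypotheses is therefore equivalent to $\max_j|\lambda_j-1|\to0$. Finally, $f(\lambda)\sim\frac12(\lambda-1)^2$ as $\lambda\to1$.
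\end{proof}

When $\Sigma_0=\Sigma(\theta_0)$, let $J:\mathbb R^q\to\mathcal M$ be the derivative of $\Sigma(\theta)$ at $\theta_0$. Under \textbf{[D]}, $J$ is injective, and $\Pi=J(J^*J)^{-1}J^*$ is the orthogonal projection onto its $q$-dimensional range.

\begin{lemma}\label{projection}
Let $\Sigma_0=\Sigma(\theta_0)$ and assume \textbf{[B]}--\textbf{[D]}. For $Q=\Sigma_0+R>0$, let $\hat\theta$ minimize $F(Q,\Sigma(\theta))$ over $\Theta$. The following hold as $R\to0$, uniformly in the choice of $\hat\theta$.
\begin{itemize}
\item[(i)] $\hat\theta-\theta_0=O(\|R\|_0)$.
\item[(ii)] If $\theta_0\in\Int\Theta$, then
\begin{align*}
\hat\theta-\theta_0=(J^*J)^{-1}J^*R+o(\|R\|_0),\qquad
F(Q,\Sigma(\hat\theta))=\|R-\Pi R\|_0^2+o(\|R\|_0^2).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to argue along an arbitrary sequence of pairs $(R,\hat\theta)$ with $R\to0$. Put $\hat u=\hat\theta-\theta_0$.

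(i) We have $0\leq F(Q,\Sigma(\hat\theta))\leq F(Q,\Sigma_0)\to0$. Lemma \ref{distance}, applied to both values of $F$, gives $\|Q-\Sigma(\hat\theta)\|_0\leq(1+o(1))\|R\|_0$. Hence $\Sigma(\hat\theta)-\Sigma_0=O(\|R\|_0)$. By \textbf{[C]}, the only limit point of $\hat\theta$ in the compact set $\Theta$ is $\theta_0$, so $\hat u\to0$. Therefore $J\hat u+o(|\hat u|)=O(\|R\|_0)$, and the injectivity of $J$ gives (i).

(ii) Whenever $u=O(\|R\|_0)$ and $\theta_0+u\in\Theta$, we have $Q-\Sigma(\theta_0+u)=R-Ju+o(\|R\|_0)$. Lemma \ref{distance} and the Pythagorean theorem then yield
\begin{align}\label{pythagoras}
F(Q,\Sigma(\theta_0+u))=\|R-\Pi R\|_0^2+\|\Pi R-Ju\|_0^2+o(\|R\|_0^2).
\end{align}
This applies to $u=\hat u$ by (i). As $\theta_0$ is an interior point, it also applies to $u=(J^*J)^{-1}J^*R$, for which the second term vanishes. Since $\hat\theta$ is a minimizer, comparing the two gives $\|\Pi R-J\hat u\|_0^2=o(\|R\|_0^2)$. Applying $(J^*J)^{-1}J^*$ to $J\hat u=\Pi R+o(\|R\|_0)$ proves the first expansion, and \eqref{pythagoras} with $u=\hat u$ proves the second.
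\end{proof}

\begin{proof}[Proofs of Theorems \ref{thmtheta} and \ref{thmnull}]
By Theorem \ref{thmQ}, $R=Q_{XX}-\Sigma_0\pto0$. In particular $\PP(Q_{XX}>0)\to1$, and Lemma \ref{projection} (i) gives $\hat\theta_n\pto\theta_0$.

Let $nh^2\to0$ and $\theta_0\in\Int\Theta$. Then $\sqrt nR=G_n=O_p(1)$, so Lemma \ref{projection} (ii) and \eqref{clt} give
\begin{align*}
\sqrt n(\hat\theta_n-\theta_0)&=(J^*J)^{-1}J^*G_n+o_p(1)\dto N_q\bigl(0,(J^*J)^{-1}\bigr),\\
\mathbb T_n&=\|G_n-\Pi G_n\|_0^2+o_p(1)\dto\|G-\Pi G\|_0^2.
\end{align*}
The vector $G-\Pi G$ is standard normal in a subspace of dimension $\bar p-q$, so its squared norm has the law $\chi^2_{\bar p-q}$.

To identify $J^*J$, let $V:\mathcal M\to\mathbb R^{\bar p}$ be the invertible linear map $\vech$. Then $\Delta=VJ$, and $\mathbb W=VV^*$ because $\mathbb W$ is the covariance of $VG$. Thus $\Delta^\top\mathbb W^{-1}\Delta=J^*V^*(VV^*)^{-1}VJ=J^*J$.
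\end{proof}

\begin{proof}[Proof of Theorem \ref{thmalt}]
There is $c>0$ such that $F(Q,\Sigma(\theta))\geq c$ for all $\theta\in\Theta$ and all $Q>0$ with $\|Q-\Sigma_0\|_0\leq c$. Otherwise $Q\to\Sigma_0$ and $F(Q,\Sigma(\theta))\to0$ along some sequence of pairs $(Q,\theta)$. Lemma \ref{distance} would give $\Sigma(\theta)\to\Sigma_0$, and the compact set $\Sigma(\Theta)$ would contain $\Sigma_0$, contrary to $H_1$. Since $Q_{XX}\pto\Sigma_0>0$, it follows that $\PP(\mathbb T_n\geq cn)\to1$.
\end{proof}

\begin{remark}\label{boundary}
We finally check that the interior condition is necessary. Assume \textbf{[A]}--\textbf{[D]} and $nh^2\to0$, let $\Theta$ be convex, and let $\theta_0$ lie on its boundary. There is $v\neq0$ with $v^\top(\theta-\theta_0)\leq0$ on $\Theta$. Thus $\sqrt n(\hat\theta_n-\theta_0)$ stays in a half-space and has no non-degenerate normal limit.

For the test statistic, scale $v$ so that $A=J(J^*J)^{-1}v$ has $\|A\|_0=1$. Since $\Pi A=A$ and $\langle A,J\hat u\rangle_0=v^\top\hat u\leq0$, we have $\|\Pi R-J\hat u\|_0\geq\langle A,R\rangle_0$. Formula \eqref{pythagoras} with $u=\hat u$ did not use the interior condition, and so
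\begin{align*}
\mathbb T_n\geq\|G_n-\Pi G_n\|_0^2+\max\{\langle A,G_n\rangle_0,0\}^2+o_p(1).
\end{align*}
The right-hand side converges in distribution to a variable with mean $\bar p-q+\frac12$. Any limit law of $\mathbb T_n$ stochastically dominates this variable and therefore differs from $\chi^2_{\bar p-q}$. For the mixtures of chi-squared laws that arise at boundary points, see Shapiro \cite{ShapiroBoundary}.
\end{remark}

\end{document}
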